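# Extreme laws of Spearman's rank correlation for every sample size and dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pairwise screening needs a threshold for the largest sample correlation that independent covariates can produce. For Gaussian covariates, Gong, Zhang and Liu (2019) obtained a limit law that is uniform in the sample size $n$. Their distribution-free rule, based on Spearman's rho, requires the dimension to satisfy $\log p=o(n^{1/3})$. We remove this restriction and determine the law of the maximal rank correlation as $p\to\infty$ for all $n$. A Gumbel limit exists if and only if $(n!/p^2)^{1/n}\to\infty$. Beyond this boundary the law becomes discrete, and then concentrates on two points. The underlying result is a saddlepoint formula for the null distribution of Spearman's rho whose relative error vanishes uniformly over the whole support, apart from boundedly many values at each end. We derive it from a local limit theorem for the Mallows model with Spearman distance, valid at every temperature at which the variance diverges.

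*Key words and phrases:* Extreme value distribution, Local limit theorem, Mallows model, Pairwise screening, Permanent, Spearman's rho.

## 1. Introduction

When many covariates are measured on few subjects, some pairs look strongly dependent by chance. A procedure that uses the dependence among covariates must therefore know how large a chance correlation can be. For $p$ independent Gaussian covariates observed $n$ times, Cai and Jiang (2012) found the limit laws of the largest Pearson correlation under sub-exponential, exponential and super-exponential growth of $p$. Building on Zhang (2017), Gong, Zhang and Liu (2019) combined these into one law, uniform in $n$, and used it to screen pairs for penalized regression.

For non-Gaussian covariates, Gong et al. (2019) turn to Spearman's rho. Their threshold comes from the Gumbel law of Han, Chen and Liu (2017), which extends Zhou (2007) and assumes $\log p=o(n^{1/3})$. They name this assumption as a reason for the weaker performance of the rank-based method on their gene expression data. The restriction matters at ordinary sizes. For $p=5000$ and $n\le35$, the 5% critical value from that law exceeds one, so no pair can pass.

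The obstacle is the tail of a single coefficient. A squared Gaussian correlation has a beta distribution, whereas the generating function of Spearman's rho is a permanent. Cramér-type theorems control the relative error for correlations tending to zero (Kallenberg, 1982; Chen, Fang and Shao, 2013; Liu, Liu and Lu, 2026). Woodworth (1970) and Mukherjee (2016) give the exponential rate at a fixed correlation. In that regime, the constant factor in the permanent was conjectured by Pal (2024) and established by Tripathi (2026) and by Duan, Lyu and Powell (2026), who also study fluctuations. Both proofs use the determinant approximation of McCullagh (2014). Numerical approximations to the null distribution were proposed by Abd-Elfattah (2009) and Crispino et al. (2022).

A law for all $n$ and $p$ also requires correlations tending to one, at an arbitrary rate. The relevant matrix is then a band matrix with a vanishing spectral gap, and the results above do not apply. Fyodorov and Muirhead (2018) obtained first-order asymptotics in this regime for the absolute-value distance. They list both the concentration of the distance and the case of squared distance among their open questions.

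In this paper we obtain the null distribution of Spearman's rho, up to a factor $1+o(1)$, from the center of its support to the edge. To our knowledge, this is the first such result. It yields the law of the maximal rank correlation with no condition relating $p$ to $n$, including two phases that do not occur for Pearson's correlation.

Section 2 presents the extreme laws, and Section 3 turns them into a screening rule. Section 4 states the saddlepoint and local limit theorems on which they rest. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Rank-based pair screening for covariates

Suppose we observe $n\ge2$ independent copies of $(X_1,\dots,X_p)$, where every $X_j$ has a continuous distribution. Let $\rho_{ij}$ be Spearman's rho for $X_i$ and $X_j$. For a permutation $R$ of $[n]=\{1,\dots,n\}$, put
$$
D(R)=\frac12\sum_{i=1}^n\{R(i)-i\}^2,\qquad m_0=\frac{n^3-n}{12}.
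$$
Then $\rho_{ij}=1-D(R)/m_0$, where $R$ is the permutation of relative ranks. If $X_i$ and $X_j$ are independent, $R$ is uniform, and the integer $D$ is distributed symmetrically about $m_0$. We study
$$
S_{pn}=\max_{i<j}|\rho_{ij}|\qquad\text{through the integer}\qquad D_{pn}=m_0(1-S_{pn}).
$$

### 2.1 Extreme laws of the pairwise rank correlation

The normalizing constants come from the Mallows (1957) model
$$
\mathrm P_\beta(R)=\frac{e^{-\beta D(R)}}{Z_n(\beta)},\qquad Z_n(\beta)=\sum_Re^{-\beta D(R)},\qquad\beta\ge0 .
$$
Write $m=m(\beta)$ and $\sigma^2=\sigma^2(\beta)$ for the mean and variance of $D$ under $\mathrm P_\beta$. The entropy $H(\beta)=\log Z_n+\beta m$ has derivative $-\beta\sigma^2$ and decreases from $\log n!$ to $0$. For $1<p^2<n!$, define $\beta=\beta_{p,n}$ and $a_{p,n}$ by
$$
H(\beta)=\log\frac{n!}{p^2},\qquad a_{p,n}=m+\frac1\beta\log\big\{\sqrt{2\pi}\,\sigma(1-e^{-\beta})\big\}.\tag{2.1}
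$$

**Theorem 1.** *Let $X_1,\dots,X_p$ be independent.*

*(a) For every $\varepsilon>0$ there is an $M$ such that, whenever $p\ge M$ and $n!\ge p^2n^M$,*
$$
\sup_{d\in\mathbb Z}\Big|\mathrm P(D_{pn}>d)-\exp\big\{-e^{\beta_{p,n}(d-a_{p,n})}\big\}\Big|\le\varepsilon .\tag{2.2}
$$

*(b) For every fixed $M$, as $p\to\infty$, uniformly over $n\ge2$ with $n!\le p^2n^M$,*
$$
\sup_{d=0,1,\dots}\Big|\mathrm P(D_{pn}>d)-\exp\Big\{-\frac{p^2}{n!}\binom{n+d-1}{d}\Big\}\Big|\to0 .
$$

The two parts together cover every sample size. The form of the law is governed by $\gamma_{p,n}=(n!/p^2)^{1/n}$.

**Corollary 1.** *Let $X_1,\dots,X_p$ be independent, let $p\to\infty$, and let $n$ depend on $p$.*

*(a) (**Gumbel Case**) If $\gamma_{p,n}\to\infty$, then $\beta_{p,n}\to0$ and*
$$
\mathrm P\{\beta_{p,n}(a_{p,n}-D_{pn})\le x\}\to\exp(-e^{-x}).
$$
*If also $(\log p)/n\to\infty$, then $p^{4/n}(1-S_{pn}^2)\to6/(\pi e)$ in probability.*

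*(b) (**Lattice Case**) If $\gamma_{p,n}$ stays in a compact subset of $(1,\infty)$, then $\beta_{p,n}$ stays in a compact subset of $(0,\infty)$. Thus (2.2) is a discrete Gumbel law with bounded spread.*

*(c) (**Two-Point Case**) If $\limsup\gamma_{p,n}\le1$, then $\max_d\mathrm P(D_{pn}\in\{d,d+1\})\to1$.*

*In particular, some affine normalization of $S_{pn}$ has a continuous limit law if and only if $\gamma_{p,n}\to\infty$.*

For Pearson's correlation of Gaussian data, Theorem 1 of Gong et al. (2019) gives the constant $1$ in place of $6/(\pi e)\approx0.70$. Chance rank correlations are therefore larger in this range, and they exceed the Gaussian threshold with probability tending to one.

### 2.2 Normalizing constants by matrix scaling

The constants (2.1) involve a permanent. Over a range that includes all sub-exponential and exponential dimensions and some super-exponential ones, elementary matrix computations suffice.

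Let $c_{ij}=(i-j)^2/2$ and $K_{ij}=e^{-\beta c_{ij}}$ for $i,j\in[n]$. There is a unique positive vector $s$ for which $A_{ij}=s_iK_{ij}s_j$ is doubly stochastic (Sinkhorn, 1964). Let $J$ be the matrix with all entries $1/n$, and set
$$
\mu=\sum_{i,j}A_{ij}c_{ij},\qquad v=\min_{x\in\mathbb R^n}\sum_{i,j}A_{ij}(c_{ij}-x_i-x_j)^2,\qquad T=-\tfrac12\log\det\{I-(A-J)^2\}.
$$

**Theorem 2.** *Let $X_1,\dots,X_p$ be independent. Let $\hat\beta$ solve $\sum_{i,j}A_{ij}\log(nA_{ij})=2\log p$, and put*
$$
\hat a=\mu+\hat\beta^{-1}\big\{\log(\hat\beta\sqrt{2\pi v})-T\big\},
$$
*with $\mu,v,T$ evaluated at $\hat\beta$. If $(\hat\beta,\hat a)$ replaces $(\beta_{p,n},a_{p,n})$, the left side of (2.2) tends to zero as $p\to\infty$, uniformly over $n$ with $\log p\le(n\log n)/40$.*

## 3. A distribution-free screening rule

For $\alpha\in(0,1)$, let $d_\alpha=\lfloor a_{p,n}+\beta_{p,n}^{-1}\log\alpha\rfloor$ and retain the pairs in
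$$
\mathcal G=\{(i,j):i<j,\ |\rho_{ij}|\ge1-d_\alpha/m_0\}.
$$
This rule can replace the rank-based correlation step of Gong et al. (2019).

**Proposition 1.** *Let $p\to\infty$ and $\log(n!/p^2)/\log n\to\infty$. For any joint distribution with continuous marginals, the expected number of pairs in $\mathcal G$ whose two covariates are independent is at most $\alpha+o(1)$. If all covariates are independent and $\gamma_{p,n}\to\infty$, then $\mathrm P(\mathcal G\ne\emptyset)\to1-e^{-\alpha}$.*

## 4. Theoretical properties of Spearman's rho

The preceding results rest on an approximation for a single coefficient. By symmetry it suffices to consider $d\le m_0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *For an integer $1\le d\le m_0$, let $\beta\ge0$ solve $m(\beta)=d$. As $d\to\infty$, uniformly in $n$,*
$$
\mathrm P_0(D=d)=\{1+o(1)\}\,\frac{Z_n(\beta)e^{\beta d}}{n!\,\sqrt{2\pi}\,\sigma},
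$$
$$
\mathrm P_0(D\le d)=\{1+o(1)\}\,\frac{Z_n(\beta)e^{\beta d}}{n!}\,\frac{\beta}{1-e^{-\beta}}\,e^{\beta^2\sigma^2/2}\{1-\Phi(\beta\sigma)\},
$$
*where $\beta/(1-e^{-\beta})=1$ at $\beta=0$. For fixed $d\ge0$ and $n\to\infty$, $\mathrm P_0(D\le d)\sim n^d/(n!\,d!)$.*

Exponential tilting, as in Bahadur and Ranga Rao (1960), reduces Theorem 3 to a local limit theorem under $\mathrm P_\beta$. Define
$$
W=\beta^{-1/2},\qquad w=\max\{1,\min(n,W)\},\qquad k=n/w,\qquad\tau^2=nw^4e^{-\beta}.
$$
Here $w$ is the band width of $K$, and $k$ is the number of band widths that fit in $[n]$.

**Theorem 4.** *Uniformly in $n$ and $\beta\ge0$, as $ne^{-\beta}\to\infty$, we have $\sigma\asymp\tau$ and*
$$
\sup_{d\in\mathbb Z}\Big|\sigma\,\mathrm P_\beta(D=d)-\frac1{\sqrt{2\pi}}e^{-(d-m)^2/(2\sigma^2)}\Big|\to0 .
$$

The condition cannot be weakened. If $ne^{-\beta}$ stays bounded, then so does $\sigma$, by (A.4) below.

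The main difficulty arises when $k$ is a sizable power of $n$. There our approximation of $\log Z_n$ has a diverging error, and convexity in $\beta$ cannot recover the variance from it. We use the fact that $\beta^{n/2}Z_n(\beta)$ is also a Laplace transform in $1/\beta$. This extracts the leading term of the variance exactly, so a coarse approximation suffices for the remainder. That argument reaches slightly past $n=W^2$. A recurrence in $n$, with error $e^{-n/W^2}$, then covers all larger $n$.

## 5. Discussion

Rank-based pair screening can be calibrated for every sample size as the dimension grows. The continuous extreme value approximation persists until $p$ is within an exponential factor of $\sqrt{n!}$, where the discreteness of ranks takes over.

Our results are asymptotic. We give no convergence rates or numerical studies, and we exclude ties. Outside the range of Theorem 2, the constants are defined through a permanent with positive entries, which can be approximated in randomized polynomial time (Jerrum, Sinclair and Vigoda, 2004). The number $1/40$ has not been optimized. Other rank scores would need new arguments near the edge of the support, because Lemmas 2 and 7 use the equal spacing of ranks.

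## Appendix A. Technical Proofs

Throughout, $c$ and $C$ are positive absolute constants unless a subscript indicates otherwise. We prove uniform limits along arbitrary sequences, passing to subsequences when convenient. Write $f=f_n=\log Z_n$, so that $f'=-m$ and $f''=\sigma^2$.

### A.1 The characteristic function

We condition so as to expose independent summands. This is a familiar route to local limit theorems for Gibbs measures (Dobrushin and Tirozzi, 1977).

**Lemma 1.** *For all large $n$, all $\beta\ge0$ and $|t|\le\pi$,*
$$
|\mathrm E_\beta e^{\mathrm itD}|\le\exp\{-cne^{-\beta}\min(1,t^2w^4)\}+e^{-n}.
$$
*Consequently $\sigma\ge c\tau$ once $ne^{-\beta}$ is large.*

*Proof.* For $\beta\le1$, partition $[n]$ into intervals with lengths in $[w/2,2w]$ and sum over the permutations preserving each interval. This gives
$$
Z_n(\beta)\ge(cw)^n,\tag{A.1}
$$
which is trivial for $\beta>1$. The product of row sums gives $Z_n(\beta/2)\le(Cw)^n$. Markov's inequality for $e^{\beta D/2}$ and the bound $D\le n^3$ now give, for some $C_0\ge1$,
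$$
\mathrm P_\beta\{D>C_0n\min(n^2,1/\beta)\}\le e^{-n}.\tag{A.2}
$$

Fix an integer $1\le r\le\max(1,w/100)$. Let $\mathcal M$ be a family of disjoint pairs $e=\{i,i+r\}$ covering all but at most $2r$ points of $[n]$. Condition on the unordered sets $R(e)$ and on the values of $R$ at unpaired points. The orders within the pairs are then independent. Reversing $e$ changes $D$ by $\pm\Delta_e$, where $\Delta_e=r|R(i+r)-R(i)|$. Since $|1-q+qe^{\mathrm ix}|^2=1-4q(1-q)\sin^2(x/2)$,
$$
|\mathrm E_\beta e^{\mathrm itD}|\le\mathrm E_\beta\exp\Big(-\frac12\sum_{e\in\mathcal M}Y_e\Big),\qquad Y_e=e^{-\beta\Delta_e}\sin^2(t\Delta_e/2).\tag{A.3}
$$
If $\beta\ge100C_0$, then $r=w=1$. Outside the event in (A.2), at most $n/50$ points move, so at least $n/4$ pairs have $\Delta_e=1$. The bound follows in this case.

Now let $\beta<100C_0$, so that $\beta w^2\le C$. To estimate the right side of (A.3), condition on the $\sigma$-field $\mathcal F$ generated by the unordered sets $R^{-1}(e')$, $e'\in\mathcal M$, and the preimages of unpaired values. The orders within these value pairs are conditionally independent.

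Call $i$ good if $R(i)\in e'$ for some $e'\in\mathcal M$ such that $e'\cup R^{-1}(e')$ has diameter at most $C_1w$. This property is $\mathcal F$-measurable. For large $C_1$, (A.2) shows that, with probability at least $1-e^{-n}$, at most $n/10$ points fail to be good. In that case at least $n/3$ pairs $e$ consist of two good points.

For such an $e$, the variable $Y_e$ depends on the orders of at most two value pairs. Each order has conditional probability at least $c$, and $\beta\Delta_e\le C$ for all orders. If $R(e)\in\mathcal M$, then $\Delta_e=r^2$. Otherwise, reversing one of the two value pairs changes $r\{R(i+r)-R(i)\}$ by $\pm r^2$. Since $|\sin(x-y)|\le|\sin x|+|\sin y|$, in both cases
$$
\mathrm E(Y_e\mid\mathcal F)\ge c\sin^2(tr^2/2).
$$
Each $e$ shares a value pair with at most two others, so at least $n/9$ of these $Y_e\in[0,1]$ are conditionally independent. Hence (A.3) is at most $\exp\{-cn\sin^2(tr^2/2)\}+e^{-n}$. The choice $r=\max\{1,\lfloor\min(w/100,|t|^{-1/2})\rfloor\}$ gives $c\min(1,|t|w^2)\le|t|r^2\le\pi$, which proves the bound.

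Finally, at $t=C/\tau$ with $C$ large, the bound gives $1-\sigma^2t^2/2\le|\mathrm E_\beta e^{\mathrm itD}|\le1/2$. ∎

### A.2 A recurrence in the sample size

The next proof adapts the graphical condensation of Kuo (2004) to a nonplanar graph.

**Lemma 2.** *If $n\ge1$, $\beta n\ge b>0$ and $0\le j\le3$, then*
$$
|\partial_\beta^j(f_{n+1}-2f_n+f_{n-1})|\le C_bn^9e^{-\beta n}.
$$

*Proof.* Put $q=e^{-\beta}$ and $N=n+1$. In the complete bipartite graph on $1,\dots,N$ and $1',\dots,N'$, give the edge $ij'$ weight $q^{c_{ij}}$. Consider multisets of edges in which $1,1',N,N'$ have degree one and all other vertices have degree two. Each consists of two paths, doubled edges, and some number $l$ of longer even cycles. Give it weight $2^l$ times the product of its edge weights. Let $U_1,U_2,U_3$ be the total weights of those in which the path from $1$ ends at $1'$, $N'$, $N$, respectively.

When such a multiset is split into two matchings, each long cycle can be split in two ways. The end edges of a path belong to the same matching exactly when its endpoints lie on opposite sides of the graph. Prescribe that the endpoints covered by the first matching are all four, or $\{1,1'\}$, or $\{1,N'\}$. These three choices give
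$$
Z_{n+1}Z_{n-1}=U_1+U_2,\qquad Z_n^2=U_1+U_3,\qquad q^nZ_n^2=U_2+U_3 .
$$
The last identity uses $\frac12\sum_i\{R(i)-i\pm1\}^2=D(R)+n/2$.

As functions of $q$, the $U_i$ have nonnegative coefficients. The coefficients of $U_2-U_3$ are therefore bounded in absolute value by those of $q^nZ_n^2$. Hence
$$
\frac{Z_{n+1}Z_{n-1}}{Z_n^2}=1+e^{-\beta n}\,\mathrm E_\beta\,\omega(D+D'),
$$
where $D'$ is an independent copy of $D$, and $\omega$ is a function, not depending on $\beta$, with $|\omega|\le1$. Since $0\le D+D'\le n^3$, the $j$th derivative of the expectation is $O(n^{3j})$. The right side is at least $1-e^{-b}$, so taking logarithms proves the lemma. ∎

Since $f_0=f_1=0$, summing twice gives
$$
|f_n^{(j)}(\beta)|\le C_b\,ne^{-\beta}\qquad(\beta\ge b,\ 0\le j\le3).\tag{A.4}
$$

### A.3 The scaled matrix

The Gaussian kernel $K$ is positive semidefinite, and hence so is $A$. With $F=-2\sum_i\log s_i$, we have $f=F+\log\operatorname{per}A$. For $1\le W\le n$, also put
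$$
\Theta=\sum_{j\in\mathbb Z}e^{-\beta j^2/2}\asymp W,\qquad\Pi=K/\Theta,\qquad y=\sqrt\Theta\,s .
$$

**Lemma 3.** *We have $F'=-\mu$ and $F''=v$. For $\beta\le1$ the following also hold.*

*(i) $s_i^2\asymp1/w$, $\mu\le Cnw^2$, $v\le Cnw^4$, and $|\partial_\beta\log A_{ij}|\le Cn^2$.*

*(ii) If $W\le n$, then $\|y-\mathbf 1\|^2\le CW$.*

*(iii) Let $B$ be a symmetric doubly stochastic matrix on an interval of $L\ge w\ge2$ points, with $B_{ij}\ge c/w$ for $|i-j|\le4w$. Its eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ satisfy $1-\lambda_j\ge c'(jw/L)^2$ for $1\le j\le L/w$.*

*Proof.* Since $I+A$ is invertible, $s$ is smooth in $\beta$. Differentiating the row sums shows that $x=\partial_\beta\log s$ solves $(I+A)x=b$, where $b_i=\sum_jA_{ij}c_{ij}$. Summing these equations gives $F'=-\mu$. They are also the normal equations of the minimum defining $v$, so
$$
-\mu'=\sum_{i,j}A_{ij}(c_{ij}-x_i-x_j)c_{ij}=v .
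$$

(i) For an interval $\Lambda$ of at most $2w$ points, $(\sum_\Lambda s_i)^2\le e^2\sum_{i,j\in\Lambda}A_{ij}\le Cw$. Summing over intervals with the Gaussian weights gives $1/s_i=(Ks)_i\le C\sqrt w$. This lower bound on $s$ gives in turn $(Ks)_i\ge c\sqrt w$. Thus $s_i^2\asymp1/w$, whence $b_i\le Cw^2$ and $v\le\sum A_{ij}c_{ij}^2\le Cnw^4$.

Moreover, $\|x\|\le\|b\|\le C\sqrt n\,w^2$, and the rows of $A$ have norm at most $C/\sqrt w$. From $x=b-Ax$ we get $|x_i|\le Cw^2\sqrt k\le Cn^2$. Finally, $\partial_\beta\log A_{ij}=x_i+x_j-c_{ij}$.

(ii) The vector $u=\mathbf 1-\Pi\mathbf 1$ records the Gaussian mass outside $[n]$, so $\|u\|^2\le CW$. The scaling equations read $(\mathbf 1-1/y)+\Pi(y-\mathbf 1)=u$. Taking the inner product with $y-\mathbf 1$ gives $\sum_i(y_i-1)^2/y_i\le\|u\|\,\|y-\mathbf 1\|$. Now use $y_i\asymp1$.

(iii) Split the interval into $j$ nearly equal intervals, and split each of these into $O(L/(jw))$ cells with lengths in $[w/2,2w]$. On one cell, or two adjacent cells, the sum of squares of a vector $z$ about its mean is at most $C\sum B_{il}(z_i-z_l)^2$, summed over the same set. Chaining the cell means by the Cauchy–Schwarz inequality gives
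$$
\|z\|^2\le C\{L/(jw)\}^2\,z^T(I-B)z
$$
whenever $z$ sums to zero on each of the $j$ intervals. The min–max principle completes the proof. ∎

### A.4 Estimates of the permanent

For a positive semidefinite matrix $B$, Reed's (1962) formula states that $\operatorname{per}B=\mathrm E\prod_i|\phi_i|^2$, where $\phi$ is a circular complex Gaussian vector with covariance $B$. Fyodorov and Muirhead (2018) applied it to random permutations. Adding an independent circular Gaussian vector to $\phi$ preserves the conditional mean of $\prod_i\phi_i$. By Jensen's inequality, the permanent is therefore increasing in the semidefinite order.

If $B$ is also real and $B\mathbf 1=\mathbf 1$, we can write
$$
\phi=n^{-1/2}\xi\mathbf 1+\psi,\qquad\sum_i\psi_i=0.\tag{A.5}
$$
Here $\xi$ is standard complex normal, and $\psi$ is independent of $\xi$ with covariance $B_0=B-J$. The real and imaginary parts of $\psi$ are independent $N(0,B_0/2)$ vectors. Han and Niles-Weed (2024) use this centered vector to bound permanents. The next lemma is McCullagh's (2014) formula, in a form that allows a shrinking gap.

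**Lemma 4.** *Let $B$ be real, positive semidefinite and $n\times n$, with $B\mathbf 1=\mathbf 1$, $\max_iB_{ii}\le\kappa/n$ and $\|B_0\|\le1-\delta$. If $n\to\infty$ and $N=\kappa/\delta+\log n=o(n^{1/6})$, then*
$$
\operatorname{per}B\sim\frac{n!}{n^n}\det(I-B_0^2)^{-1/2}.
$$

*Proof.* Let $h(x)=x-1-\log x$ and $I_n=\int_0^\infty e^{-nh(x)}dx=e^nn!/n^{n+1}$. By circular symmetry we may replace $n^{-1/2}\xi$ in (A.5) by $\sqrt x$, where $nx$ is standard exponential. Since $\|\phi\|^2=nx+\|\psi\|^2$,
$$
\operatorname{per}B=\frac{n!}{n^n}\,\mathrm E\big\{e^{\|\psi\|^2}\Gamma(\psi)\big\},\qquad\Gamma(\psi)=\frac1{I_n}\int_0^\infty\exp\Big\{-\sum_ih(|\sqrt x+\psi_i|^2)\Big\}dx .
$$
By convexity, the sum in the exponent is at least $nh(x+\|\psi\|^2/n)$. In particular, $\Gamma\le1$.

The weight $e^{\|\psi\|^2}$ has mean $\det(I-B_0)^{-1}\le e^N$. Tilting by it gives $\psi$ the covariance $B_0(I-B_0)^{-1}$, whose diagonal entries are at most $N/n$. Put $\varepsilon=2N/\sqrt n$. Then
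$$
\mathrm E\big(e^{\|\psi\|^2};\ \max_i|\psi_i|>\varepsilon\big)\le ne^{-3N}\to0.\tag{A.6}
$$
Suppose $\max_i|\psi_i|\le\varepsilon$. By the convexity bound, the range $|x-1|>2\varepsilon$ contributes $O(e^{-cN^2})$ to $\Gamma$. On the remaining range, Taylor expansion and $\sum_i\psi_i=0$ give
$$
\sum_ih(|\sqrt x+\psi_i|^2)=\tfrac n2(x-1)^2+2\|\operatorname{Re}\psi\|^2+O(n\varepsilon^3),
$$
and $n\varepsilon^3\to0$. Thus $\Gamma=\{1+o(1)\}e^{-2\|\operatorname{Re}\psi\|^2}+O(e^{-cN^2})$. The lemma follows from (A.6), from $e^{N-cN^2}\to0$, and from
$$
\mathrm Ee^{\|\operatorname{Im}\psi\|^2-\|\operatorname{Re}\psi\|^2}=\det(I-B_0^2)^{-1/2}\ge1.\qquad∎
$$

**Lemma 5.** *Let $n\to\infty$ and $k\le n^{1/19}$. Then*
$$
f=\log(n!/n^n)+F+T+o(1).\tag{A.7}
$$
*Moreover, $m=\mu+o(\tau)$, $\sigma^2\sim v\asymp\tau^2$, and $(D-m)/\sigma$ is asymptotically standard normal under $\mathrm P_\beta$.*

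*Proof.* By Lemma 3, Lemma 4 applies to $A$ with $\kappa=Ck$ and $\delta=c/k^2$. This proves (A.7), even for $k\le2n^{1/19}$.

Fix $z\in\mathbb R$ and let the parameter move from $\beta$ to $|\beta+z/\tau|$. Along the way $w$ changes by a factor $1+o(1)$. By Lemma 3(i), each entry of $A$ changes by a factor $1+O(k^2/\sqrt n)$, and hence so does $v$. Denote the new matrix by $\tilde A$. We have $T=-\frac12\sum_{j\ge1}\log(1-\lambda_j^2)$ and $\|A\|_F^2\le\operatorname{tr}A\le Ck$. The Hoffman–Wielandt inequality bounds the change in $T$ by
$$
Ck^2(\|A\|_F+\|\tilde A\|_F)\|A-\tilde A\|_F\le Ck^5/\sqrt n\to0 .
$$

To allow a negative value of $\beta+z/\tau$, note that $f(b)+bm_0$ is even in $b$. The function $F(b)+bm_0$ has derivative zero at $0$, so its even extension is twice continuously differentiable, with second derivative $v(|b|)$. Taylor's formula and (A.7) therefore give
$$
f(\beta+z/\tau)-f(\beta)=-\frac{\mu z}{\tau}+\frac{vz^2}{2\tau^2}+o(1).
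$$
Along any subsequence on which the bounded ratio $v/\tau^2$ converges, the moment generating function of $(D-\mu)/\tau$ thus converges to that of a centered normal law. The moments converge too. The limiting variance is positive by Lemma 1. ∎

For narrower bands we compare $A$ with matrices that have a larger gap, in the spirit of Dirichlet–Neumann bracketing.

**Lemma 6.** *Let $c_*=\zeta(3/2)/(4\sqrt\pi)$. Uniformly for $n^{1/20}\le k\le n^{3/5}$,*
$$
\log\operatorname{per}A=-n+c_*k+O(kn^{-1/200}).
$$

*Proof.* Here $w=W\ge n^{2/5}$. Put $\eta=n^{-1/100}$, $\theta=1-\eta$ and $\ell=n^{1/50}$. The function $\Psi(\lambda)=-\frac12\log(1-\theta^2\lambda^2)$ is $\eta^{-1}$-Lipschitz on $[0,1]$. We compare $n+\log\operatorname{per}A$ with $\operatorname{tr}\Psi(A)$, and then evaluate the trace.

*Lower bound.* Let $e_j$ be the elementary symmetric polynomials, and put $\chi=\theta\psi$, with $\psi$ as in (A.5) for $B=A$. By circular symmetry,
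$$
\operatorname{per}A=\sum_{j=0}^n\frac{(n-j)!}{n^{n-j}}\mathrm E|e_j(\psi)|^2\ge\frac{n!}{n^n}\sum_{j=0}^n\theta^{2j}\mathrm E|e_j(\psi)|^2=\frac{n!}{n^n}\mathrm E\prod_i|1+\chi_i|^2.\tag{A.8}
$$
Tilt by $\exp(-\operatorname{Re}\sum_i\chi_i^2)$, whose mean is $\exp\{\operatorname{tr}\Psi(A)-\Psi(1)\}$. Under the tilted expectation $\tilde{\mathrm E}$, the real and imaginary parts of $\chi_i$ are centered normal with variances at most $\nu=C/(W\eta)$. Jensen's inequality and the symmetry $\chi\mapsto-\chi$ give
$$
n+\log\operatorname{per}A\ge\operatorname{tr}\Psi(A)-\Psi(1)+\sum_i\tilde{\mathrm E}\{\log|1-\chi_i^2|+\operatorname{Re}\chi_i^2\}.
$$
The expression in braces is at least $-|\chi_i|^4$ when $|\chi_i|\le1/2$. It is always at least $\log|1-(\operatorname{Re}\chi_i)^2|-|\chi_i|^2$, which has a bounded second moment. The event $|\chi_i|>1/2$ has probability $O(e^{-c/\nu})$, so each expectation is at least $-C\nu^2$. Hence
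$$
n+\log\operatorname{per}A\ge\operatorname{tr}\Psi(A)-C\log n-Ck/(W\eta^2).\tag{A.9}
$$

*Upper bound.* Put $g_x(i)=s_i(2\beta/\pi)^{1/4}e^{-\beta(i-x)^2}$, so that $A=\int_{\mathbb R}g_xg_x^Tdx$. Partition $[n]$ into $O(k/\ell)$ intervals $\Lambda$ with lengths in $[\ell W/2,2\ell W]$. Let $g_{x,\Lambda}$ be the restriction of $g_x$ to $\Lambda$, and define
$$
\omega_{x,\Lambda}=\frac{\sum_{i\in\Lambda}g_x(i)}{\sum_ig_x(i)},\qquad B_\Lambda=\int\frac{g_{x,\Lambda}g_{x,\Lambda}^T}{\omega_{x,\Lambda}}\,dx,\qquad B=\bigoplus_\Lambda B_\Lambda .
$$
Since $\sum_\Lambda\omega_{x,\Lambda}=1$, the Cauchy–Schwarz inequality gives $B\succeq A$. Each $B_\Lambda$ is positive semidefinite and doubly stochastic, and it dominates the corresponding block of $A$ entrywise.

Let $i\in\Lambda$ and $r=W/(1+|i-x|/W)$. At least $r$ points $j\in\Lambda$ satisfy $|j-i|\le r$, and each has $g_x(j)\ge cg_x(i)$. Thus $g_x(i)/\sum_{j\in\Lambda}g_x(j)\le C/r$, and
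$$
B_{ii}-A_{ii}=\int g_x(i)^2\,\frac{\sum_{j\notin\Lambda}g_x(j)}{\sum_{j\in\Lambda}g_x(j)}\,dx\le\frac CW\sum_{j\notin\Lambda}A_{ij}\Big(1+\frac{|i-j|}W\Big).
$$
The right side is $O(1/W)$, and its sum over $i\in\Lambda$ is $O(1)$. In particular, $\operatorname{tr}(B-A)\le Ck/\ell$.

By Lemma 3(iii), Lemma 4 applies to $B_\Lambda$ with $\kappa=C\ell$ and $\delta=c/\ell^2$, because $\ell^{18}=o(W)$. In terms of the eigenvalues of $B_\Lambda$,
$$
|\Lambda|+\log\operatorname{per}B_\Lambda\le C\log n+\operatorname{tr}\Psi(B_\Lambda)+\sum_{j\ge1}\log\Big(1+\frac{\eta\lambda_j}{1-\lambda_j}\Big).
$$
By Lemma 3(iii) again, the terms with $j\le|\Lambda|/W$ sum to at most $\int_0^\infty\log(1+C\eta\ell^2/x^2)dx\le C\ell\sqrt\eta$. The others sum to at most $C\eta\operatorname{tr}B_\Lambda\le C\eta\ell$. Now use $\operatorname{per}A\le\prod_\Lambda\operatorname{per}B_\Lambda$ and $\operatorname{tr}\Psi(B)\le\operatorname{tr}\Psi(A)+\operatorname{tr}(B-A)/\eta$ to obtain
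$$
n+\log\operatorname{per}A\le\operatorname{tr}\Psi(A)+Ck\Big(\sqrt\eta+\frac{\log n}\ell+\frac1{\ell\eta}\Big).\tag{A.10}
$$

*The trace.* With $Y=\operatorname{diag}(y)$, we have $A-\Pi=(Y-I)\Pi Y+\Pi(Y-I)$. By Lemma 3(ii), its trace norm is at most $C\|(Y-I)\Pi^{1/2}\|_F\|\Pi^{1/2}\|_F\le C\sqrt k$. Lidskii's inequality gives $|\operatorname{tr}\Psi(A)-\operatorname{tr}\Psi(\Pi)|\le C\sqrt k/\eta$.

Consider the random walk on $\mathbb Z$ with step probabilities $e^{-\beta j^2/2}/\Theta$, and let $u_r$ be its probability of return at time $r$. By Poisson summation, the characteristic function of a step is $e^{-W^2t^2/2}+O(e^{-W^2})$ on $[-\pi,\pi]$. Therefore $u_r=(2\pi r)^{-1/2}W^{-1}+O(re^{-W^2})$.

The trace of $\Pi^r$ counts the closed walks that stay in $[n]$. So $nu_r-\operatorname{tr}\Pi^r$ is nonnegative and at most the expected range of the walk on the event of return. The range is at most the total length of the first $r-1$ steps, and the last step has probability at most $1/\Theta$. This expectation is thus $O(r)$, and $\operatorname{tr}\Pi^r=k/\sqrt{2\pi r}+O(r)$. It follows that
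$$
\operatorname{tr}\Psi(\Pi)=\sum_{r=2,4,\dots}\frac{\theta^r}r\operatorname{tr}\Pi^r=c_*k+O(k\sqrt\eta+1/\eta).
$$
These errors, and those in (A.9) and (A.10), are all $O(kn^{-1/200})$. ∎

### A.5 The variance for narrow bands

**Lemma 7.** *If $n\to\infty$, $\beta\to0$ and $k\ge2n^{1/20}$, then $\beta^2\sigma^2\sim n/2$.*

*Proof.* First suppose $k\le n^{0.501}$. Put $t=1/\beta$ and $g(t)=f(1/t)-\frac n2\log t$. Regard permutations as vectors in $\mathbb R^n$. Then $n!\,Z_n=\sum_{R,R'}e^{-\|R-R'\|^2/(2t)}$, and the Fourier transform of the Gaussian gives
$$
e^{g(t)}=\frac1{n!\,(2\pi)^{n/2}}\int_{\mathbb R^n}\Big|\sum_Re^{\mathrm i\langle x,R\rangle}\Big|^2e^{-t\|x\|^2/2}dx .
$$
This is the usual spectral representation of the heat kernel for free bosons. Let $Q=t\|x\|^2/2$, where $x$ has density proportional to the integrand. Then $\log\mathrm Ee^{-zQ}=g(t+tz)-g(t)$. Differentiation gives $\mathrm EQ=n/2-\beta m$ and $\operatorname{Var}Q=\beta^2\sigma^2-2\beta m+n/2$. Hence
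$$
\beta^2\sigma^2=\frac n2-2\,\mathrm EQ+\operatorname{Var}Q.\tag{A.11}
$$

Let $G(t)=F(1/t)-\frac n2\log t$ and $z_{ij}=(i-j)/W$. Use Lemma 3, and bound $v$ by taking $x_i=W^2/4$ in its definition. This gives
$$
tG'=\frac12\sum_{i,j}A_{ij}(z_{ij}^2-1),\qquad t^2G''=\beta^2v-2\beta\mu+\frac n2\le\frac14\sum_{i,j}A_{ij}(z_{ij}^4-6z_{ij}^2+3).
$$
Each sum has the form $y^TVy$, where $V_{ij}=\Pi_{ij}\mathrm{He}(z_{ij})$ and $\mathrm{He}$ is the Hermite polynomial of degree two or four. By Poisson summation, $\sum_{j\in\mathbb Z}\mathrm{He}(j/W)e^{-\beta j^2/2}=O(e^{-W^2})$. Up to this error, the row sums of $V$ are tail sums over indices outside $[n]$. Hence $\|V\mathbf 1\|_1+\|V\mathbf 1\|^2\le CW$, and also $\|V\|\le C$. Expanding around $\mathbf 1$ and using Lemma 3(ii), we get $y^TVy=O(W)$.

Set $\hat g(t)=G(t)-n+c_*nt^{-1/2}$, $M=W+k$ and $\Delta=kn^{-1/200}\ge1$. On $[t/2,3t/2]$ we have $|t\hat g'|\le CM$ and $t^2\hat g''\le CM$, while Lemma 6 gives $|g-\hat g|\le C\Delta$. With $q=-t\hat g'(t)$, Taylor's formula yields
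$$
\log\mathrm Ee^{-z(Q-q)}\le CMz^2+C\Delta\qquad(|z|\le1/2).
$$
Taking $z=\pm\sqrt{\Delta/M}$ gives $\mathrm P(|Q-q|>u)\le2\exp(C\Delta-u\sqrt{\Delta/M})$. Integrating,
$$
\mathrm E(Q-q)^2\le CM\Delta=C(n+k^2)n^{-1/200}=o(n).
$$
Since $|q|\le CM=o(n)$, (A.11) proves the lemma in this case.

Now suppose $k>n^{0.501}$, so that $n>W^{2.004}$. Put $L=\lceil W^{2.002}\rceil$, and write $\sigma_l^2=f_l''(\beta)$. The first case applies to the sample sizes $L$ and $2L$. By Lemma 2, the increments $\sigma_{l+1}^2-\sigma_l^2$ for $l\ge L$ differ from each other by at most $C\sum_{l\ge L}l^9e^{-\beta l}=o(1)$. Their average over $L\le l<2L$ is
$$
(\sigma_{2L}^2-\sigma_L^2)/L\sim1/(2\beta^2).
$$
Summing the increments up to $n$ gives $\sigma_n^2\sim n/(2\beta^2)$. ∎

### A.6 Proofs of the main results

**Proof of Theorem 4.** We first show that $\sigma\asymp\tau$ and that $(D-m)/\sigma$ is asymptotically standard normal. Along a subsequence, one of three cases holds.

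- If $k\le n^{1/19}$, apply Lemma 5.
- If $k>n^{1/19}$ and $\beta\to0$, Lemma 7 gives $\sigma\asymp\tau$. It also gives $f''(\beta+z/\sigma)\sim\sigma^2$ uniformly for bounded $z$.
- If $\beta$ is bounded away from zero, Lemma 1 and (A.4) give $\sigma\asymp\tau\to\infty$. They also give $f'''(\beta+z/\sigma)=O(\sigma^2)$ uniformly for bounded $z$.

In the last two cases, Taylor's formula shows that $\log\mathrm E_\beta e^{-z(D-m)/\sigma}\to z^2/2$.

By Lemma 1, the characteristic function of $(D-m)/\sigma$ has modulus at most $e^{-cu^2}+2e^{-cn}$ for $|u|\le\pi\sigma$. Here we use $\min(1,t^2)\ge t^2/\pi^2$ if $w=1$, and $e^{-\beta}\ge1/e$ otherwise. Since $\sigma\le n^3$, the second term has vanishing integral. Fourier inversion and dominated convergence complete the proof. ∎

**Proof of Theorem 3.** If $d\to\infty$, then $n\to\infty$. By (A.4), $d=m\le Cne^{-\beta}$ when $\beta\ge1$. Thus $ne^{-\beta}\to\infty$ and Theorem 4 applies. The first formula follows from $\mathrm P_0(D=d)=Z_ne^{\beta d}\mathrm P_\beta(D=d)/n!$. Similarly,
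$$
\mathrm P_0(D\le d)=\frac{Z_ne^{\beta d}}{n!}\sum_{j\ge0}e^{-\beta j}\mathrm P_\beta(D=d-j).
$$
If $\beta\sigma\to x<\infty$, then $\beta\to0$, and the central limit theorem shows that the sum tends to $e^{x^2/2}\{1-\Phi(x)\}$. If $\beta\sigma\to\infty$, the geometric weights concentrate on $j=o(\sigma)$. Theorem 4 then gives, for every sequence of integers $d=m+o(\sigma)$,
$$
\mathrm P_0(D\le d)\sim\frac{Z_ne^{\beta d}}{n!\,\sqrt{2\pi}\,\sigma(1-e^{-\beta})}.\tag{A.12}
$$
This agrees with the second formula by Mills' ratio.

For fixed $d\ge1$, decompose a permutation into its finest partition into invariant intervals. An interval of length $l$ contributes at least $l-1$ to $D$, because each of its internal gaps is crossed in both directions. Among permutations with $D\le d$, those with fewer than $d$ nontrivial intervals therefore number $O_d(n^{d-1})$. The others are the $\binom{n-d}d$ products of $d$ disjoint adjacent transpositions. The case $d=0$ is immediate. ∎

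**Proof of Theorem 1.** As in Gong et al. (2019), we use Poisson approximation. Suppose each event $E_a$ is independent of the family of events indexed outside a neighborhood $\mathcal N_a\ni a$, and put $\lambda=\sum_a\mathrm P(E_a)$. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the probability that no event occurs differs from $e^{-\lambda}$ by at most
$$
\sum_a\sum_{b\in\mathcal N_a}\mathrm P(E_a)\mathrm P(E_b)+\sum_a\sum_{b\in\mathcal N_a\setminus\{a\}}\mathrm P(E_a\cap E_b).
$$
For $d<m_0$, take the events $\{|\rho_{ij}|\ge1-d/m_0\}$, with pairs sharing an index as neighbors. Then $\lambda=\lambda(d)=p(p-1)\mathrm P_0(D\le d)$. Conditioning on a shared covariate shows that the events are pairwise independent, so the error is at most $C\lambda^2/p$. By Chebyshev's inequality it is also at most $1/\lambda+e^{-\lambda}$. The case $d\ge m_0$ is trivial. Hence, for all $n$,
$$
\sup_d|\mathrm P(D_{pn}>d)-e^{-\lambda(d)}|\le Cp^{-1/3}.\tag{A.13}
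$$

(a) Take a sequence with $p\to\infty$ and $H(\beta)/\log n\to\infty$. Then $n\to\infty$. By (A.4),
$$
H(\beta)\le Cn(1+\beta)e^{-\beta}\qquad(\beta\ge1).\tag{A.14}
$$
If $ne^{-\beta}$ were bounded, this would give $H=O(\log n)$. So $ne^{-\beta}\to\infty$.

Next, $\beta\sigma\to\infty$. Otherwise $\sigma\asymp\tau$ would force $\beta=O(n^{-5/2})$ along a subsequence, and then $2\log p=\int_0^\beta b\,\sigma^2(b)\,db$ would be bounded.

It follows that $a_{p,n}-m=o(\sigma)$. By (2.1) and (A.12),
$$
\lambda(d)\sim e^{\beta(d-a_{p,n})}\quad\text{uniformly for }|d-a_{p,n}|\le1+\sqrt{\sigma/\beta}.\tag{A.15}
$$
At the smallest and largest integers in this range, the right side tends to $0$ and $\infty$, respectively. Monotonicity in $d$ and (A.13) prove (a).

(b) If $n$ is bounded, then $\lambda(0)\to\infty$ and both terms vanish. If $n\to\infty$, the last statement of Theorem 3 and (A.13) give the claim for each fixed $d$. Both terms vanish at any fixed $d>M$, and both decrease in $d$. ∎

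**Proof of Theorem 2.** We have $\sum A_{ij}\log(nA_{ij})=n\log n-F-\beta\mu$. This function has derivative $\beta v>0$ and increases from $0$ to $n\log n$, so $\hat\beta$ is well defined. By Lemma 3(i), the function is at least $n\log k-Cn$ for $\beta\le1$. Hence $k\le n^{1/19}$ at $\hat\beta$ for large $n$, and Lemma 5 applies.

As in the preceding proof, $2\log p=\int_0^{\hat\beta}b\,v(b)\,db\to\infty$ forces $\hat\beta\sigma\to\infty$. We also need $T=o(\hat\beta\sigma)$. Lemma 3 gives $T\le Ck^3$. This is bounded if $k=1$. If $k>1$, it is $o(\sqrt n)$, while $\hat\beta\sigma\asymp\sqrt n$. Thus $\hat a=m+o(\sigma)$.

Substituting (A.7) and $\sigma^2\sim v$ into (A.12) gives (A.15) with $(\hat\beta,\hat a)$. Now apply (A.13). ∎

**Proof of Corollary 1.** When $p^2<n!$, we have $H(\beta)=n\log\gamma_{p,n}$. For fixed $b>0$, disjoint adjacent transpositions and (A.4) give
$$
\lfloor n/2\rfloor\log(1+e^{-b})\le H(b)\le C_bn .
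$$
Together with (A.1) and (A.14), this shows that $\beta\to0$ exactly when $\gamma_{p,n}\to\infty$, and that $\beta\to\infty$ exactly when $\gamma_{p,n}\to1$. Theorem 1(a) now gives the Gumbel limit and part (b).

For (c), pass to a subsequence on which one part of Theorem 1 applies. If $n$ is bounded, then $D_{pn}=0$ with probability tending to one. Otherwise the Poisson means at consecutive relevant values of $d$ have ratio $e^\beta$ or $(n+d)/(d+1)$, which diverges. At most one of them stays away from both $0$ and $\infty$, proving (c). In cases (b) and (c), $S_{pn}$ has an atom with mass bounded below, which excludes a continuous limit.

It remains to identify the constant in (a). By (A.1), $2\log p\le n\log(Ck)$, so both $k$ and $W$ diverge. Lemma 3 gives $F=n\log\Theta+O(\sqrt{nW})$, and (A.8) gives $\operatorname{per}A\ge e^{-n}$. For fixed $\theta\in(0,1)$, the inequality $x\le\theta^{-1}e^{\theta x-1}$ and Reed's formula give
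$$
\operatorname{per}A\le(e\theta)^{-n}\det(I-\theta A)^{-1}\le(e\theta)^{-n}e^{Ck/(1-\theta)}.
$$
Thus $f=\frac n2\log(2\pi/\beta)-n+o(n)$. The same holds at every fixed multiple of $\beta$, so convexity gives $\beta m\sim n/2$. Equation (2.1) then yields $1/\beta\sim n^2p^{-4/n}/(2\pi e)$. Finally, $D_{pn}=m+o_P(\sigma)$ and $\sigma=o(m)$, so
$$
1-S_{pn}=\{1+o_P(1)\}\frac{6}{\beta n^2}=\{1+o_P(1)\}\frac{3}{\pi e}\,p^{-4/n}.
$$
Since $1+S_{pn}\to2$ in probability, the claim follows. ∎

**Proof of Proposition 1.** Each independent pair is retained with probability at most $2\mathrm P_0(D\le d_\alpha)$. By (A.15), the expected number retained is at most $\lambda(d_\alpha)\le\alpha+o(1)$. If $\gamma_{p,n}\to\infty$, then $\beta\to0$ and $\lambda(d_\alpha)\to\alpha$. The second claim follows from (A.13). ∎
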